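# Learning with Smooth Convex Losses and Constraints: An Additive Bound on Cost-Sensitive Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiclass classification when the loss and $K$ constraints are convex functions of the confusion matrix, each $G$-Lipschitz and $\beta$-smooth in the $\ell_1$ norm. Known reductions to cost-sensitive learning need order $1/\epsilon^2$ oracle calls for accuracy $\epsilon$, or a number polynomial in the number of classes. We give an algorithm that needs
$$O\Big(\frac{\beta}{\epsilon}+\log\binom{K+\lceil G^2/\epsilon^2\rceil}{K}\Big)$$
calls, whatever the number of classes. For fixed $G$ and $\beta$ this is $O(1/\epsilon+K\log(1/\epsilon))$. Oracle errors enter the guarantee linearly and do not accumulate. The algorithm needs a bound on either the oracle's error or the Lagrange multipliers; in the first case, no constraint qualification is required.

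For small $\epsilon/G$ and $\beta\le G^2/\epsilon$, we prove a matching lower bound for every $K$. It applies to randomized algorithms that output a mixture of the oracle's classifiers, in the worst case over hypothesis classes and numbers of labels.

## 1 Introduction

Many requirements on a classifier, including coverage, class-wise recall and group fairness, are convex constraints on its confusion matrix. Narasimhan (2018) showed how to minimize a convex loss under such constraints by repeatedly calling a cost-sensitive learner. That algorithm, COCO, takes $T$ gradient steps on the Lagrange multipliers and runs Frank–Wolfe inside each step. If $B$ is at least twice the largest optimal multiplier and $R$ bounds the constraint functions, its main theorem gives
$$L(\bar h)\le L(h^*)+\frac{KB^2+2KR^2}{2\sqrt T}+\theta+G\xi ,$$
with a similar bound on the constraint violations. Here $\theta$ is the error of the inner solver and $\xi$ is the error in estimating confusion matrices. Accuracy $\epsilon$ costs order $1/\epsilon^3$ calls to the learner. Without constraints, $O(\beta/\epsilon)$ calls suffice (Narasimhan et al., 2015).

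Each call is a training run, so we ask how many extra calls the constraints require. Our contributions are as follows.

- Under the same Lipschitz and smoothness assumptions, the constraints cost only an *additive* number of calls (Theorem 1). After $T\ge cK$ calls in total, for an absolute constant $c$, the optimization error is $O(\beta/T+Ge^{-T/(cK)})$.
- This number of calls is optimal up to an absolute constant, in the range and model stated in the abstract (Theorem 3).

We count only oracle calls. The work between calls does not touch the data, but it is heavier than in COCO, and we do not analyze its running time.

**Related work.** Tavker et al. (2020) report $O(1/\epsilon^2)$ calls for this problem. Narasimhan et al. (2024) give a descent–ascent method with the same order, and an ellipsoid method whose cost is logarithmic in $1/\epsilon$ but polynomial in the number of classes. A recent preprint (arXiv:2612.41315) also obtains logarithmic bounds from ellipsoid certificates, which depend on the ambient dimension.

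For general convex programs with a linear minimization oracle, Lan et al. (2021) need $O(1/\epsilon^2)$ calls, even when all functions are smooth. Cheng et al. (2022) remove the dependence on the multipliers with $O(\epsilon^{-2}\log(1/\epsilon))$ calls. Xu (2022) runs cutting planes over the multipliers around a gradient-based inner solver. Nesting Frank–Wolfe in this way would multiply $K\log(1/\epsilon)$ by $1/\epsilon$; we add the two.

When all functions are linear, the two ends of our bound are classical: $K\log(1/\epsilon)$ by cutting planes, and $\log K/\epsilon^2$ by multiplicative weights (as in Agarwal et al., 2018). A similar interpolation for Euclidean Lipschitz minimization appears in arXiv:2612.37288.

Our algorithm combines fully corrective Frank–Wolfe (Holloway, 1974), Gibbs distributions (Kalai and Vempala, 2006), level sets (as in Cheng et al., 2022) and soft-max smoothing (Nesterov, 2005). The new ingredient is Lemma 5. It shows that a single oracle call makes Frank–Wolfe progress for a constant fraction of all multiplier vectors at once.

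## 2 Problem Setting

Let $D$ be a distribution on $\mathcal X\times[n]$. A randomized classifier $h$ has confusion matrix $C^D_{ij}[h]=\mathbf P(Y=i,\,h(X)=j)$. This lies in the set $\mathcal S$ of nonnegative $n\times n$ matrices whose entries sum to 1. Matrix norms are entrywise.

Fix a class $\mathcal H$ of classifiers, and let $\mathcal C$ be the set of confusion matrices of finite mixtures from $\mathcal H$. The class of all classifiers gives the setting of Narasimhan (2018). For $K\ge1$, the problem over such mixtures is
$$\min_h\ L(h):=\psi(C^D[h])\quad\text{s.t.}\quad g_k(h):=\phi_k(C^D[h])\le0,\quad k\in[K].$$
Constraint thresholds are absorbed into $\phi_k$. We assume that an optimal feasible $h^*$ exists, and write $C^*=C^D[h^*]$.

**Assumption A.** Each $f\in\{\psi,\phi_1,\dots,\phi_K\}$ is convex and continuously differentiable on $\mathcal S$. For all $C,C'\in\mathcal S$,
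$$\|\nabla f(C)\|_\infty\le G,\qquad f(C')\le f(C)+\langle\nabla f(C),C'-C\rangle+\tfrac\beta2\|C'-C\|_1^2 .$$

**Oracle.** Given a cost matrix $W$, a *$(\rho,\xi)$-oracle* returns $h\in\mathcal H$ and $\hat C\in\mathcal S$ such that
$$\langle W,C^D[h]\rangle\le\inf_{C\in\mathcal C}\langle W,C\rangle+\rho\|W\|_\infty,\qquad\|\hat C-C^D[h]\|_1\le\xi .$$
The oracle is *exact* if $\rho=\xi=0$.

For $\epsilon>0$, define
$$q=\lceil G^2/\epsilon^2\rceil,\qquad d=\min\{K,q\},\qquad N(\epsilon)=\frac\beta\epsilon+d\log\Big(1+\frac{\max\{K,q\}}{d}\Big).$$
The second term of $N(\epsilon)$ is within absolute constants of $\log\binom{K+q}{K}$.

## 3 Convex Losses with Convex Constraints

The algorithm has two modes, according to what is known in advance.

- **(a)** We know a number $\omega\ge G(\rho+\xi)$.
- **(b)** We know $\Lambda>0$ with $\Lambda\ge2\|\lambda^*\|_1$, where $\lambda^*\in\mathbb R^K_+$ satisfies $\psi(C)+\sum_k\lambda_k^*\phi_k(C)\ge\psi(C^*)$ for all $C\in\mathcal C$.

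Under the hypothesis of the COCO theorem, mode (b) applies with $\Lambda=KB$.

### 3.1 Reduction to a feasibility problem

We add a level variable $v$. Fix any $C_0\in\mathcal S$. For $k\in[K]$, put
$$\begin{aligned}
\text{(a)}\quad&f_0=\psi(C)-v,&&f_k=\phi_k(C)-\omega,&&v_0=\psi(C_0);\\
\text{(b)}\quad&f_0=\tfrac{\psi(C)}{1+\Lambda}-v,&&f_k=\tfrac{\psi(C)+\Lambda\phi_k(C)}{1+\Lambda}-v,&&v_0=\tfrac{\psi(C_0)}{1+\Lambda}.
\end{aligned}$$
These are functions of $z=(C,v)\in Z:=\mathcal S\times J$, where $J=[v_0-2G,\,v_0+4G]$.

Partition $\{0,\dots,K\}$ into nonempty groups $I_0,\dots,I_d$ of size at most $\sigma=\lceil(K+1)/(d+1)\rceil$. Set
$$\alpha=\frac\epsilon2,\qquad\kappa=\frac{d\log(1+\sigma)}{q\alpha},\qquad\Gamma=4\beta+64\kappa G^2,$$
$$F_j(z)=\frac1\kappa\log\frac{1+\sum_{k\in I_j}e^{\kappa f_k(z)}}{1+\sigma},\qquad j=0,\dots,d.$$

Let $\mathcal U$ be the simplex of probability vectors $u=(u_0,\dots,u_d)$, and let $F_u=\sum_ju_jF_j$. For a polytope $P\subseteq Z$, define the following.

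- $V(u)=\min_{z\in P}F_u(z)$ is a concave function of $u$.
- $z_u$ is the minimizer of least Euclidean norm.
- $\ell_u(z)=V(u)+\langle\nabla F_u(z_u),z-z_u\rangle$ is the tangent of $F_u$ at $z_u$.
- $\mu_\tau$, for $\tau>0$, is the distribution on $\mathcal U$ with density proportional to $e^{\tau V(u)}$.

An *averaged tangent* is an affine function $\mathbf E[F_j(z')+\langle\nabla F_j(z'),\,\cdot-z'\rangle]$, for some distribution of $(j,z')$. For example, $\mathbf E_{\mu_\tau}\ell_u$ is an averaged tangent.

### 3.2 Algorithm and regret bound

**Algorithm 1 (Tempered Frank–Wolfe).** Call the oracle with $W=0$ to get $(h_1,\hat C_1)$. Set $y_1=(\hat C_1,\min J)$. For $t=1,2,\dots$:

1. Let $P=\mathrm{conv}\{y_1,\dots,y_t\}$. If some $\bar z\in P$ has $\max_jF_j(\bar z)\le\alpha$, output the mixture $\bar h$ of $h_1,\dots,h_t$ with the same weights as $\bar z$.
2. Choose $\tau=\tau_t>0$ with $\big|\mathbf E_{\mu_\tau}V-7\sqrt{\Gamma/\tau}-12/\tau\big|\le1/(3\tau)$.
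3. Choose an averaged tangent $\ell^t$ with $\ell^t\ge\mathbf E_{\mu_\tau}\ell_u-1/(3\tau)$ on $Z$.
4. Call the oracle with $W=\nabla_C\ell^t$ to get $(h_{t+1},\hat C_{t+1})$. Let $v_{t+1}$ be the least $v\in J$ with $\ell^t(\hat C_{t+1},v)\le0$. Set $y_{t+1}=(\hat C_{t+1},v_{t+1})$.

The tolerances in steps 2 and 3 leave room to replace the expectations by sample averages from the log-concave distribution $\mu_\tau$.

**Theorem 1 (Regret Bound for Tempered Frank–Wolfe).** *Under Assumption A, with a $(\rho,\xi)$-oracle and any $\epsilon>0$, Algorithm 1 is well defined. It stops after at most $c_1N(\epsilon)$ calls, where $c_1$ is an absolute constant. For all $k\in[K]$, its output satisfies*
$$\text{in mode (a):}\qquad L(\bar h)\le L(h^*)+\epsilon+G(\rho+2\xi),\qquad g_k(\bar h)\le\epsilon+\omega+G\xi;$$
$$\text{in mode (b):}\qquad L(\bar h)\le L(h^*)+E,\qquad g_k(\bar h)\le2E/\Lambda,$$
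*where $E=(1+\Lambda)\big(\epsilon+G(\rho+2\xi)\big)$.*

**Corollary 2.** *Let $c=5c_1$. With a budget of $T\ge cK$ calls, the guarantees of Theorem 1 hold with*
$$\epsilon=\frac{c\beta}{T}+\frac{G}{\sqrt K}\,e^{-T/(cK)} .$$

*Proof.* Here $q\le2Ke^{2T/(cK)}$. The second term of $N(\epsilon)$ is at most $K\log3+2T/c$ if $K\le q$, and at most $K$ otherwise. Hence $N(\epsilon)\le5T/c$. ∎

**Plug-in oracles.** Let $\mathcal H$ contain all classifiers, and let $\hat\eta$ estimate the class probabilities $\eta$. The rule $h(x)\in\arg\min_j\sum_i\hat\eta_i(x)W_{ij}$ has $\rho=2\,\mathbf E\|\hat\eta(X)-\eta(X)\|_1$. On $m$ held-out examples, uniform convergence over these rules gives $\xi=\tilde O_n(m^{-1/2})$ with high probability (Narasimhan et al., 2015). For $K\le m$, the choice $\epsilon=G/\sqrt m$ takes $O(\beta\sqrt m/G+K\log(1+m/K))$ calls. COCO, as analyzed by Narasimhan (2018), makes order $m^2$ calls.

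**Fairness constraints.** The proof uses only that $\mathcal S$ is a simplex. It therefore also covers $M$ group-wise confusion matrices: stack them, divide by $M$, and measure $G,\beta,\rho,\xi$ on the stack.

## 4 A Matching Lower Bound

A *mixture algorithm* may be randomized, and knows $D$, $\psi$ and the $\phi_k$. It accesses $\mathcal H$ only through the oracle, and outputs a mixture of the returned classifiers. Call $h$ an *$\epsilon$-solution* if $L(h)\le L(h^*)+\epsilon$ and all $g_k(h)\le\epsilon$. With an exact oracle, mode (a) with $\omega=0$ finds one.

**Theorem 3 (Lower Bound).** *There are absolute constants $c_0,c_2>0$ with the following property. Let $K\ge1$, $0<\epsilon\le c_0G$ and $0\le\beta\le G^2/\epsilon$. Then there exist $n$, $D$ and functions satisfying Assumption A for which the following holds. Suppose a mixture algorithm makes at most $T$ calls and finds an $\epsilon$-solution with probability at least $2/3$, for every $\mathcal H$ admitting an optimal feasible mixture and every exact oracle. Then $T\ge c_2N(\epsilon)$.*

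The number of labels $n$ grows with $N(\epsilon)$, so there is no conflict with the ellipsoid bounds. The proof uses a restricted $\mathcal H$ only when $K\ll q$. For the class of all classifiers it gives $\Omega(\beta/\epsilon+d\log(1+K/d))$, which is within a factor $O(\log(2+q/K))$ of Theorem 1. We leave that factor open.

## Appendix A Proofs

### A.1 Proof of Theorem 1

Lemmas 4–6 use only the following property of $F_0,\dots,F_d$. They are convex and continuously differentiable on the compact convex set $Z$, take values in $[-b,R]$ with $b\ge0$ and $R>0$, and satisfy
$$F_j(z+\gamma(y-z))\le F_j(z)+\gamma\langle\nabla F_j(z),y-z\rangle+\Gamma\gamma^2/2\tag{1}$$
for all $z,y\in Z$ and $\gamma\in[0,1]$. Each $F_u$ inherits these properties. No norm on $Z$ is involved.

Fix $y\in Z$. For $f=F_u$, write
$$\mathrm{gap}_f(z)=\langle\nabla f(z),z-y\rangle,\qquad B_f(z,z')=f(z)-f(z')-\langle\nabla f(z'),z-z'\rangle\ge0 .$$

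**Lemma 4.** *For $z,z'\in Z$ and $\gamma\in(0,1]$,*
$$\gamma\big(\mathrm{gap}_f(z)-\mathrm{gap}_f(z')\big)\le(1-\gamma)B_f(z,z')+\gamma\big(f(z)-f(z')\big)+\Gamma\gamma^2/2 .$$

*Proof.* Let $x=z+\gamma(y-z)$. By (1), $f(x)\le f(z)-\gamma\,\mathrm{gap}_f(z)+\Gamma\gamma^2/2$. By convexity,
$$f(x)\ge f(z')+(1-\gamma)\langle\nabla f(z'),z-z'\rangle-\gamma\,\mathrm{gap}_f(z').$$
Compare the two bounds. ∎

If $z$ and $z'$ both minimize $f$ over $P$, first-order optimality gives $B_f(z,z')=B_f(z',z)=0$. Letting $\gamma\to0$ in Lemma 4 shows that their gaps agree. Thus
$$\mathrm{gap}(u):=\mathrm{gap}_{F_u}(z_u)=V(u)-\ell_u(y)$$
does not depend on the choice of minimizer. By compactness of $P$, it is continuous in $u$.

We use two classical facts.

- **Localization** (Lovász and Simonovits, 1993). Let $\varphi_1,\varphi_2$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. Then there are points $x_0,x_1$ and an affine function $l$, positive on $(0,1)$, such that $\int_0^1\varphi_i((1-s)x_0+sx_1)\,l(s)^{d-1}ds>0$ for $i=1,2$.
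- **Grünbaum's inequality** (see Lovász and Vempala, 2007). A real random variable with a log-concave density lies on each side of its mean with probability at least $1/e$.

**Lemma 5 (Simultaneous progress).** *Let $V^+$ be the function $V$ for the polytope $\mathrm{conv}(P\cup\{y\})$. If*
$$\mathbf E_{\mu_\tau}\mathrm{gap}(u)>7\sqrt{\Gamma/\tau}+11/\tau,$$
*then $\int_{\mathcal U}e^{\tau V^+}\le\frac78\int_{\mathcal U}e^{\tau V}$.*

*Proof.* Let $\gamma=\min\{1,\sqrt{11/(\Gamma\tau)}\}$, with $\gamma=1$ if $\Gamma=0$. Put $\vartheta=11/(\tau\gamma)+\Gamma\gamma$. In both cases of the minimum, $\vartheta\le7\sqrt{\Gamma/\tau}+11/\tau$.

*Step 1: reduction to a segment.* Suppose the conclusion fails. Then the continuous functions
$$\varphi_1=e^{\tau V}(\mathrm{gap}-\vartheta),\qquad\varphi_2=e^{\tau V^+}-\tfrac78e^{\tau V}$$
have positive integrals over $\mathcal U$, which we view as a convex body in $\mathbb R^d$. Replace $\varphi_i$ by $\min\{\varphi_i,0\}$ on the boundary and by $0$ outside. This makes them lower semicontinuous, so localization applies.

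The resulting segment meets the interior of $\mathcal U$, since otherwise its integrals would not be positive. Restrict it to $\mathcal U$ and parametrize it affinely as $u(s)$, $s\in[0,1]$. Write $V(s)$, $z_s$ and so on for the values at $u(s)$. Under the log-concave probability density $p(s)\propto l(s)^{d-1}e^{\tau V(s)}$, we have
$$\mathbf E\,\mathrm{gap}(s)>\vartheta,\qquad\mathbf E\,e^{\tau(V^+-V)}>\tfrac78 .\tag{2}$$
We show that these are incompatible. Let $\bar s=\mathbf Es\in(0,1)$, $\bar u=u(\bar s)$ and $\bar z=z_{\bar s}$.

*Step 2: two averages.* Let $U=-\log p$. Up to a constant, $U$ is the sum of the convex functions $-\tau V$ and $-(d-1)\log l$. The density $p$ is absolutely continuous on $[0,1]$. For any polynomial $\zeta$ with $\zeta(0)\le0\le\zeta(1)$, integration by parts gives
$$\mathbf E[\zeta U']=-[\zeta p]_0^1+\mathbf E\zeta'\le\mathbf E\zeta' .\tag{3}$$
For $s_0\in(0,1)$, convexity gives $U(s)-U(s_0)\le U'(s)(s-s_0)$. With (3) and Jensen's inequality, this yields
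$$U(\bar s)\le\mathbf EU\le U(s_0)+1 .\tag{4}$$

Define
$$X(s)=\tau\big(F_{u(s)}(\bar z)-V(s)\big),\qquad A(s)=\tau\big(F_{\bar u}(z_s)-V(\bar s)\big).$$
Both are nonnegative. Since $F_{u(s)}(\bar z)$ is affine in $s$, we have $\mathbf EX=\tau(V(\bar s)-\mathbf EV)$. By Jensen's inequality for $-\log l$, this is at most $\mathbf EU-U(\bar s)$. Hence (4) gives
$$\mathbf EX\le1 .\tag{5}$$

The affine function $s'\mapsto F_{u(s')}(z_s)$ dominates $V$ and equals it at $s$. It is therefore the tangent of $V$ at $s$ wherever $V$ is differentiable. So, almost everywhere,
$$\begin{aligned}A(s)&=\tau\big(V(s)+V'(s)(\bar s-s)-V(\bar s)\big)\\&\le U(\bar s)-U(s)+U'(s)(s-\bar s)\\&\le1+U'(s)(s-\bar s).\end{aligned}$$
The first inequality uses convexity of $-\log l$, and the second uses (4).

Let $M(s)=s/\bar s+(1-s)/(1-\bar s)$. This is positive and affine, with $\mathbf EM=2$. For $\zeta=M(s)(s-\bar s)$ we have $\mathbf E\zeta'=2$. Therefore (3) gives
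$$\mathbf E[MA]\le4 .\tag{6}$$

*Step 3: an affine substitute for the gap.* Let $\widetilde{\mathrm{gap}}(s)=\mathrm{gap}_{F_{u(s)}}(\bar z)$, which is affine in $s$. Coordinatewise, $u(s)\le M(s)\bar u$. Each $B_{F_j}$ is nonnegative, so
$$B_{F_{u(s)}}(z_s,\bar z)\le M(s)\,B_{F_{\bar u}}(z_s,\bar z)\le M(s)A(s)/\tau .$$
The last step uses $\langle\nabla F_{\bar u}(\bar z),z_s-\bar z\rangle\ge0$.

Apply Lemma 4 with $f=F_{u(s)}$, $z=z_s$ and $z'=\bar z$, noting that $f(z_s)\le f(\bar z)$. Taking expectations and using (2) and (6), we get
$$\tau\gamma\,\mathbf E\,\widetilde{\mathrm{gap}}\ge\tau\gamma\vartheta-4-\tau\Gamma\gamma^2/2=7+\tau\Gamma\gamma^2/2 .$$

*Step 4: progress.* The point $\bar z+\gamma(y-\bar z)$ lies in $\mathrm{conv}(P\cup\{y\})$. By (1),
$$\tau\big(V^+(s)-V(s)\big)\le X(s)-\tau\gamma\,\widetilde{\mathrm{gap}}(s)+\tau\Gamma\gamma^2/2 .$$
By Grünbaum's inequality, $\widetilde{\mathrm{gap}}$ is at least its mean with probability at least $1/e$. By (5), $X\le6$ with probability at least $5/6$. When both events hold, $\tau(V^+-V)\le-1$. Since $V^+\le V$ everywhere,
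$$\mathbf E\,e^{\tau(V^+-V)}\le1-(1/e-1/6)(1-1/e)<7/8 .$$
This contradicts (2). ∎

**Lemma 6 (Number of iterations).** *Run steps 1–3 of Algorithm 1, letting each $y_{t+1}$ be any point of $Z$ with $\ell^t(y_{t+1})\le0$. Then step 2 is always possible, and the loop stops at some $t\le9Q$, where*
$$Q=d\log(2+2b/\alpha)+196\,\Gamma/\alpha+12\log(48+48R/\alpha).$$

*Proof.* Let $V_t$ be the function $V$ at iteration $t$, and let $du$ be the uniform probability measure on $\mathcal U$. Define
$$\Phi_t(\tau)=\log\int e^{\tau V_t}du-14\sqrt{\Gamma\tau}-12\log(R\tau),\qquad\Phi_t^*=\inf_{\tau>0}\Phi_t(\tau).$$
Then $\Phi_1^*\le\Phi_1(1/R)\le1$.

Suppose the loop does not stop at iteration $t$. By the minimax theorem, $V_t(u^*)>\alpha$ for some $u^*$. Let $\pi=\alpha/(2\alpha+2b)$. The function $V_t$ is concave and at least $-b$, so $V_t\ge\alpha/2$ on $(1-\pi)u^*+\pi\,\mathcal U$. This set has measure $\pi^d$. Hence
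$$\Phi_t(\tau)\ge-d\log(2+2b/\alpha)+\Big(\frac{\tau\alpha}4-14\sqrt{\Gamma\tau}\Big)+\Big(\frac{\tau\alpha}4-12\log(R\tau)\Big).$$
Minimizing each bracket separately gives $\Phi_t^*\ge12-Q$.

The same display shows that $\Phi_t\to\infty$ as $\tau\to0$ or $\tau\to\infty$. Its derivative is
$$\Phi_t'(\tau)=\mathbf E_{\mu_\tau}V_t-7\sqrt{\Gamma/\tau}-12/\tau .$$
So any minimizer of $\Phi_t$ satisfies step 2.

Now let $\tau_t$ be any choice allowed by step 2, and put $a=\tau_t\Phi_t'(\tau_t)\in[-\frac13,\frac13]$. The function $\Phi_t(\tau)+12\log\tau$ is convex. So for every $x>0$,
$$\Phi_t(x\tau_t)-\Phi_t(\tau_t)\ge(12+a)(x-1)-12\log x\ge-a+12\log\Big(1+\frac a{12}\Big)\ge-\frac1{108}.$$
Thus $\Phi_t(\tau_t)\le\Phi_t^*+1/108$.

With $y=y_{t+1}$, steps 2 and 3 give
$$\mathbf E_{\mu_{\tau_t}}\mathrm{gap}\ge\mathbf E_{\mu_{\tau_t}}V_t-\ell^t(y_{t+1})-\frac1{3\tau_t}\ge7\sqrt{\Gamma/\tau_t}+\frac{34}{3\tau_t}.$$
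Lemma 5 therefore applies, and
$$\Phi_{t+1}^*\le\Phi_t(\tau_t)-\log\tfrac87\le\Phi_t^*-\tfrac19 .$$
Every iteration at which the loop continues thus satisfies $12-Q\le1-(t-1)/9$. The claim follows. ∎

*Proof of Theorem 1.* Let $\chi=G\min\{\rho+\xi,2\}$. Put $v^*=\psi(C^*)+\chi$ in mode (a), and $v^*=\psi(C^*)/(1+\Lambda)+\chi$ in mode (b). The set $\mathcal S$ has $\ell_1$-diameter at most 2, so $v^*\in J$. The point $z^*=(C^*,v^*)$ satisfies
$$f_k(z^*)\le-\chi,\qquad k=0,\dots,K.\tag{7}$$

*Regularity.* Each $f_k$ has $\|\nabla_Cf_k\|_\infty\le G$ and $|\langle\nabla f_k(z),y-z\rangle|\le8G$ on $Z$. It satisfies (1) with constant $4\beta$. By (7), $f_k\le8G$ on $Z$.

Write $F_j=S_j(f)$, where $f=(f_0,\dots,f_K)$. The soft-max $S_j$ is convex and has $S_j(0)\le0$. Its gradient is nonnegative with sum at most 1, and $x^\top\nabla^2S_j\,x\le\kappa\|x\|_\infty^2$.

Let $x_k=\langle\nabla f_k(z),y-z\rangle$. Then
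$$\begin{aligned}F_j(z+\gamma(y-z))&\le S_j(f(z)+\gamma x)+2\beta\gamma^2\\&\le F_j(z)+\gamma\langle\nabla F_j(z),y-z\rangle+(2\beta+32\kappa G^2)\gamma^2 .\end{aligned}$$
So (1) holds with the stated $\Gamma$. The $F_j$ are convex, and their values lie in $[-b,R]$ with $R=8G$ and $b=\log(1+\sigma)/\kappa=q\alpha/d$.

*Step 4 is well defined.* Let $\ell$ be the tangent of $F_j$ at $z'$, and let $w=\nabla S_j(f(z'))$. Convexity of the $f_k$, and then of $S_j$, gives
$$\ell(z)\le S_j(f(z'))+\langle w,f(z)-f(z')\rangle\le S_j(0)+\langle w,f(z)\rangle\le\langle w,f(z)\rangle .$$
Also $\|\nabla_C\ell\|_\infty\le G\|w\|_1$. Averaging, there is $\bar w\ge0$ with $\ell^t\le\langle\bar w,f\rangle$ and $\|W\|_\infty\le G\|\bar w\|_1$.

The oracle guarantee and the diameter of $\mathcal S$ give
$$\langle W,\hat C_{t+1}-C^*\rangle\le\|W\|_\infty\min\{\rho+\xi,2\}\le\chi\|\bar w\|_1 .$$
Together with (7), this shows $\ell^t(\hat C_{t+1},v^*)\le0$. Hence $v_{t+1}$ exists and $v_{t+1}\le v^*$.

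*Number of calls.* Let $r=\max\{K,q\}/d\ge1$. We have:

- $2+2b/\alpha\le(1+r)^2$ and $1+\sigma\le(1+r)^2$;
- $\Gamma/\alpha\le8\beta/\epsilon+256\,d\log(1+\sigma)$;
- $R/\alpha\le16\sqrt q$ and $1+q\le(1+r)^d$.

So $Q=O(N(\epsilon))$, and Lemma 6 bounds the number of calls.

*The output.* Write $\bar z=(\bar C,\bar v)$. Then $\bar v\le v^*$ and $\|\bar C-C^D[\bar h]\|_1\le\xi$. The stopping rule gives
$$1+e^{\kappa f_k(\bar z)}\le(1+\sigma)e^{\kappa\alpha}\quad\text{for all }k.$$
If $\sigma=1$, use $2e^{\kappa\alpha}-1\le e^{2\kappa\alpha}$. If $\sigma>1$, then $d=q$ and $1+\sigma=e^{\kappa\alpha}$. In either case $f_k(\bar z)\le2\alpha=\epsilon$.

Passing from $\bar C$ to $C^D[\bar h]$ changes each $f_k$ by at most $G\xi$. This proves the bounds for mode (a).

In mode (b), let $\bar g=\max\{0,g_1(\bar h),\dots,g_K(\bar h)\}$. The same argument gives
$$L(\bar h)+\Lambda\bar g\le L(h^*)+E .$$
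The property of $\lambda^*$ gives $L(\bar h)\ge L(h^*)-\Lambda\bar g/2$. Hence $L(\bar h)\le L(h^*)+E$ and $\bar g\le2E/\Lambda$. ∎

### A.2 Proof of Theorem 3

The proof has three constructions. The first is the usual sparsity obstruction for Frank–Wolfe (Jaggi, 2013). The second is in the spirit of Klein and Young (2015). The third adapts the multiscale construction of Nemirovski and Yudin (1983), and its analysis by string guessing (Braun et al., 2017), to a simplex.

The following lemma is a standard estimate of Kashin type.

**Lemma 7.** *For integers $\nu,r\ge1$, there is a list of $100\nu2^r$ vectors $A_k\in\{\pm1\}^{\nu r}$ such that*
$$\max_k\langle A_k,x\rangle\ge\frac{\|x\|_1}{2\sqrt\nu}\qquad\text{for all }x\in\mathbb R^{\nu r}.$$

*Proof.* Draw $100\nu$ independent uniform vectors $\omega_i\in\{\pm1\}^\nu$. Khintchine's inequality gives $\mathbf E|\langle\omega_i,x\rangle|\ge\|x\|_2/\sqrt2$. By symmetrization and contraction,
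$$\mathbf E\sup_{\|x\|_2\le1}\Big(\mathbf E|\langle\omega_1,x\rangle|-\mathrm{avg}_i|\langle\omega_i,x\rangle|\Big)\le2\sqrt{\frac{\nu}{100\nu}}=\frac15 .$$
So for some draw, $\mathrm{avg}_i|\langle\omega_i,x\rangle|\ge\|x\|_2/2\ge\|x\|_1/(2\sqrt\nu)$ for all $x\in\mathbb R^\nu$.

Take all vectors $(\pm\omega_i,\dots,\pm\omega_i)$ with $r$ blocks. If $x$ has blocks $x^1,\dots,x^r$, the maximum equals $\max_i\sum_j|\langle\omega_i,x^j\rangle|$. This is at least the average over $i$, which proves the bound. ∎

*Proof of Theorem 3.* Throughout, $X$ is uniform on $[0,1]$ and $Y=1$. A confusion matrix is then determined by its vector $p$ of column sums. All functions below depend only on $p$, and unspecified ones are zero. For each probability vector $p$, let $h_p$ predict label $j$ on the $j$th of $n$ consecutive intervals of lengths $p_1,\dots,p_n$.

It suffices to bound $T$ below by each term of $N(\epsilon)$ separately. We always have $T\ge1$.

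In Parts 1 and 2, $\mathcal H$ contains all classifiers and the oracle returns constant ones. The output $p$ then has at most $T$ nonzero entries.

**Part 1: smoothness.** Let $T_0$ be the largest integer below $\beta/(8\epsilon)$. We may assume $T_0\ge1$. Take $n=2T_0$ and $\psi=H(\|p-\mathbf 1/n\|_2)$, where
$$H(x)=\begin{cases}\beta x^2/2,&x\le G/\beta,\\ Gx-G^2/(2\beta),&x>G/\beta.\end{cases}$$
Assumption A holds, and the optimal loss is 0.

If $T\le T_0$, then $\|p-\mathbf 1/n\|_2^2\ge1/(2T_0)$. Since $H(x)\ge\min\{\beta x^2/2,Gx/2\}$ and $\beta\le G^2/\epsilon$,
$$\psi\ge\min\Big\{\frac{\beta}{4T_0},\frac{G}{2\sqrt{2T_0}}\Big\}>\epsilon .$$
Hence $T\ge\beta/(8\epsilon)$.

**Part 2: many constraints.** Suppose $d\ge400$. Put
$$\nu=\lfloor d/400\rfloor,\qquad r=\Big\lfloor\log_2\frac K{100\nu}\Big\rfloor\ge\log_2(1+K/d),\qquad n=\nu r.$$
Let $\phi_k=G\langle A_k,p-\mathbf 1/n\rangle$, using the at most $K$ vectors of Lemma 7. The uniform vector is feasible.

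If $T\le n/2$, then $\|p-\mathbf 1/n\|_1\ge1$. So some $\phi_k$ is at least $G/(2\sqrt\nu)$, which exceeds $\epsilon$ because $\nu\le q/400\le G^2/(200\epsilon^2)$. Thus $T=\Omega(d\log(1+K/d))$.

**Part 3: few constraints.** Suppose $q\ge c_3K$ for a large absolute constant $c_3$. Put $\nu=\max\{1,\lfloor K/400\rfloor\}$. Let $S$ be the largest integer with
$$64^S<\frac{G}{50\sqrt\nu\,\epsilon}.$$
Then $S\ge1$ and $S=\Omega(\log(1+q/K))$.

*Coordinates.* Take $n=2\nu+2$, and let $o$ be the uniform probability vector on $[2\nu]$. Consider pairs $(a,b)$ such that $a+o$ is a probability vector and $|b|\le1$. Encode such a pair as
$$p=\Big(\frac{a+o}2,\ \frac{1+b}4,\ \frac{1-b}4\Big).$$
The pair is recovered by $a=2p_{1:2\nu}-o$ and $b=2(p_{2\nu+1}-p_{2\nu+2})$. Up to an additive constant, an oracle query minimizes $\langle u,a\rangle+wb$, where we may take $\sum_iu_i=0$.

*The class.* Split $[2\nu]$ into $\nu$ pairs. Draw independent $\theta^1,\dots,\theta^S\in\{\pm1\}^{2\nu}$, each uniform subject to having opposite signs within every pair. Set $u^s=\sum_{j=1}^s8^{-j}\theta^j$, with $u^0=0$.

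The class $\mathcal H$ consists of the classifiers $h_p$ that encode the following points, where $\mathbf e_i$ is the $i$th unit vector:

- the special point $y_*=(0,0)$;
- stage 0: $y_{0,i}=(\mathbf e_i-o,\ 1)$ for $i\in[2\nu]$;
- stage $s\in[S]$: $y_{s,i}=\big(8^{-s}(\mathbf e_i-o),\ 64^{-s}/4-8^{-s}u^s_i\big)$ for $i\in[2\nu]$.

For a query $(u,1)$ and $s\ge1$, the value of $y_{s,i}$ is
$$8^{-s}(u_i-u_i^s)+64^{-s}/4 .\tag{8}$$

*The special point is needed.* Consider $u=u^S$. We have $\|u^S\|_\infty\le1/7$ and $\|u^S-u^s\|_\infty\le8^{-s}/7$. So every point other than $y_*$, and every mixture of such points, satisfies
$$b+\langle u^S,a\rangle\ge64^{-S}/10>5\sqrt\nu\,\epsilon/G .\tag{9}$$

If $K\ge400$, take $\psi=Gb/2$ and $\phi_k=G\langle A_k,a\rangle/2$. Here the $A_k$ are the $400\nu$ vectors of Lemma 7 with parameters $(2\nu,1)$. The point $y_*$ is feasible with loss 0. An $\epsilon$-solution therefore has $b\le2\epsilon/G$ and $\|a\|_1\le4\sqrt{2\nu}\,\epsilon/G$, which contradicts (9).

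If $K<400$, then $\nu=1$ and $a=(a_1,-a_1)$. Take $\psi=G(b-a_1)/2$ and $\phi_1=Ga_1/2$. Again $y_*$ is feasible with loss 0, and an $\epsilon$-solution has
$$b+\langle u^S,a\rangle=(b-a_1)+(1+2u^S_1)a_1\le\frac{32\epsilon}{7G}.$$
This also contradicts (9).

In both cases Assumption A holds, and a successful algorithm must receive $y_*$.

*The oracle.* If $w\le0$, a stage-0 point with least $u_i$ is a minimizer, and the oracle returns it. Otherwise, rescale so that $w=1$. For stage $s\ge1$, put $x_i=8^s(u_i-u_i^{s-1})$ and order the indices by increasing $x_i$. Ties in this order are broken by index. The oracle returns a minimizer from the earliest possible stage, choosing the first in that stage's order (by index in stage 0). It returns $y_*$ only if no other point is a minimizer.

By (8), the value of $y_{s,i}$ is $64^{-s}(x_i-\theta_i^s+1/4)$. Let $i_+$ be the first index with $\theta^s_i=+1$. The best point of stage $s$ occurs no later than $i_+$. It is therefore determined by $u^{s-1}$ and the signs up to $i_+$.

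Let $\nu'=\lceil\nu/2\rceil$.

*Claim.* If fewer than $\nu'$ indices precede $i_+$, then the answer comes from a stage at most $s$.

To see this, put $m_s=-\min_i(x_i-\theta_i^s)$, and suppose first that $m_s<1/2$. Then all $x_i>-3/2$. Since $\sum_ix_i=0$, at least a quarter of the $2\nu$ indices have $x_i\le1/2$. On the other hand, every index with $\theta^s_i=+1$ has $x_i>1/2$. So at least $\nu'$ indices precede $i_+$, contrary to the hypothesis.

Hence $m_s\ge1/2$. The best value in stage $s$ is $64^{-s}(1/4-m_s)$, which is negative and so below the value of $y_*$. By (8), every value in a later stage is at least $-64^{-s}(m_s+1/7)/8$, which is larger. This proves the claim.

*Counting.* We draw the signs only when they are needed. Call a stage *open* once all its signs have been drawn. On a query with $w=1$, scan the first unopened stage in its order, using these rules.

- On reaching an index whose pair is undrawn, toss a fair coin for its sign, with heads meaning $+1$.
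- On reaching an index with sign $+1$, stop and answer the query.
- Once $\nu'$ coins in total have been tossed for this stage, draw its remaining signs without counting them. If the scan has not stopped, move on to the next stage with the same query.

If all stages are open, answer directly.

When a scan stops, the preceding indices have sign $-1$ and so lie in distinct pairs. Each of these pairs was already tossed, so there are fewer than $\nu'$ of them. By the claim, the answer is determined by signs already drawn, and it is not $y_*$. This procedure therefore reproduces the oracle exactly.

Each head ends a query, and $y_*$ can be returned only after $S\nu'$ coins have been tossed. So the probability of receiving $y_*$ within $T$ queries is at most
$$\mathbf P\big(\mathrm{Bin}(S\nu',1/2)\le T\big).$$
This is at most $1/2$ if $T<S\nu'/2$. Success with probability $2/3$ on every instance therefore forces
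$$T\ge S\nu/4=\Omega\big(K\log(1+q/K)\big).$$

**Combining the parts.** Choose $c_0$ small enough that $q\ge400c_3$. Part 1 gives the first term of $N(\epsilon)$. If $q\ge c_3K$, Part 3 gives the second term. Otherwise $d\ge400$ and $\max\{K,q\}\le c_3K$, so Part 2 gives it. ∎
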